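# Extension of nonexpansive semigroups and their partial orbits in Hilbert spaces by integral means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a family of continuous arcs in a Hilbert space consists of pieces of orbits of one nonexpansive semigroup on a prescribed closed convex set. The criterion is expressed through integral means and requires no differentiability. It shows that mutually nonexpansive arcs can always be continued to a semigroup and that there is a largest possible domain, which we describe. In finite dimensions, a semigroup on a bounded closed convex set extends to the whole space exactly when its orbits have a common Lipschitz constant. In a separable infinite-dimensional space, every closed convex set containing the unit ball is the largest domain of some semigroup on that ball. We apply the results to a hybrid projection method whose iterates may leave the feasible set.

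## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $\{T(s):s\ge0\}$ a nonexpansive semigroup on $C$ with common fixed point set $\mathcal F$. All semigroups below have continuous orbits. Given a closed convex set $D\supset C$, we consider the problem

$$\text{find a nonexpansive semigroup } S \text{ on } D \text{ with } S(s)|_C=T(s)\quad\forall s\ge0. \tag{1.1}$$

The question is suggested by the parallel hybrid method of Thuy, Wen, Yao and Hai [15] for equilibrium problems and semigroups. Without the bifunctions, that method reads [15, Corollary 2]

$$
\begin{cases}
u_n=(1-\mu_n)x_n+\dfrac{\mu_n}{s_n}\displaystyle\int_0^{s_n}T(s)x_n\,ds,\\[2mm]
H_n=\{z\in H:\|u_n-z\|\le\|x_n-z\|\},\\
W_n=\{z\in H:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{H_n\cap W_n}x_0,
\end{cases}\tag{1.2}
$$

where $x_0\in C$, $0<\inf_k\mu_k\le\mu_n\le1$ and $s_n\to\infty$. In contrast with the method of Nakajo and Takahashi [12], the half-spaces are not intersected with $C$. The projection is then explicit, but it need not belong to $C$, as the last row of [15, Table 3] illustrates. One can avoid this by inserting a projection onto $C$. To run (1.2) as written, one needs the semigroup outside $C$.

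Example 2 of [15] raises a second question. It uses a group of rotations which does not preserve the cube $C$, so inside $C$ one sees only pieces of orbits. Which families of pieces can be continued to a semigroup?

We treat both questions together. An *arc* is a continuous map from a nondegenerate real interval into $H$. A nonempty family $\mathcal U$ of arcs is *nonexpansive* if, for all $\varphi,\psi\in\mathcal U$, possibly equal,

$$\|\varphi(s+h)-\psi(t+h)\|\le\|\varphi(s)-\psi(t)\| \tag{1.3}$$

whenever $h\ge0$ and the four values are defined. A semigroup $S$ *realizes* $\mathcal U$ if the arcs lie in its domain and $S(h)\varphi(s)=\varphi(s+h)$ whenever both sides are defined. Problem (1.1) is the case where $\mathcal U$ consists of all orbits of $T$.

A single nonexpansive mapping always extends to $H$ by the Kirszbraun–Valentine theorem; see [1, 5] for constructive and equivariant versions. Semigroups do not, as $T(s)y=\sqrt{y^2+s}$ on $[0,\infty)$ shows. The closest result known to us is the theorem of Kōmura [9] that a semigroup on an arbitrary subset of $H$ extends to a closed convex set. Together with [6], this connects semigroups with maximal monotone operators. Kōmura's theorem needs complete forward orbits, and it does not decide (1.1) for a prescribed $D$.

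Continuation in time is classical for helical arcs [10] and for local semigroups of linear contractions [4]. For absolutely continuous arcs, one can apply the extension theorems for monotone sets [7, 11] to the velocities. However, an arc satisfying (1.3) may have no velocity anywhere. An example is $t\mapsto\mathbf 1_{[0,t]}$ in $L^2(0,1)$.

In this article we give a necessary and sufficient condition for $\mathcal U$ to be realized on $D$, and we study the largest such $D$. We replace position and velocity by the integral mean and the difference quotient over a subinterval, and we record the loss of squared norm as a third coordinate. Several ingredients are borrowed. Lemma 3 is a form of the doubling of variables behind Bénilan's integral solutions [2]. The triples and their compatibility come from Fitzpatrick's convex representations [8] and Svaiter's additive enlargements [14]. Step 3 in the proof of Theorem 1 adapts an argument of Simons and Zălinescu [13].

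Section 2 recalls facts on monotone operators. Section 3 introduces the criterion and the construction, and Section 4 contains the extension theorems. Consequences and examples, including the application to (1.2), are in Section 5.

## 2. Preliminaries

A *nonexpansive semigroup* on a nonempty set $X\subset H$ is a family of nonexpansive maps $S(s):X\to X$, $s\ge0$, such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and every orbit $S(\cdot)x$ is continuous. The metric projection onto a closed convex set $D$ satisfies

$$\langle x-P_Dx,\,a-P_Dx\rangle\le0\qquad\forall x\in H,\ a\in D. \tag{2.1}$$

A *supporting half-space* of a set is a closed half-space which contains the set and whose boundary meets it. We identify operators with their graphs. For a maximal monotone operator $A$, we write $A^0x$ for the element of least norm in $Ax$.

**Lemma 1** ([11], [3, Chapter II]). *A monotone operator $A$ is maximal if and only if $I+A$ is onto. In that case $I+\lambda A$ is onto for every $\lambda>0$, and $A+B$ is maximal monotone for every monotone Lipschitz map $B:H\to H$.*

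**Lemma 2** ([3, Chapter III]). *A maximal monotone operator $A$ generates a nonexpansive semigroup $S_A$ on $\overline{\operatorname{dom}A}$, whose common fixed points are the zeros of $A$. An orbit $\psi$ starting in $\operatorname{dom}A$ is Lipschitz, stays in $\operatorname{dom}A$, and has right derivative $-A^0\psi(t)$ at every $t\ge0$.*

*If $g$ is proper, convex and lower semicontinuous, then $\partial g$ is maximal monotone, $\overline{\operatorname{dom}\partial g}=\overline{\operatorname{dom}g}$, and every orbit of $S_{\partial g}$ lies in $\operatorname{dom}\partial g$ for $t>0$.*

## 3. Main results

Condition (1.3) is clearly necessary for realization. From now on, $\mathcal U$ is a nonexpansive family and $K$ is the closed convex hull of its arcs.

**Definition 1.** A point $x\in H$ is *admissible* if there is a continuous affine function $\ell:H\to\mathbb R$ such that

$$\frac{\|\varphi(t)-x\|^2-\|\varphi(s)-x\|^2}{2(t-s)}\le \ell\Big(\frac1{t-s}\int_s^t\varphi(r)\,dr\Big) \tag{3.1}$$

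for all $\varphi\in\mathcal U$ and all $s<t$ in the interval of $\varphi$. We denote the set of admissible points by $E$ and its closure by $\widehat K$. For the family of all orbits of a semigroup on $C$, we write $\widehat C$.

The set $\widehat K$ depends on the family and not only on $K$. If $K$ is bounded, $\ell$ can be taken constant. If $\varphi$ has a right derivative at $s$, then (3.1) implies

$$\langle-\varphi'_+(s),\,x-\varphi(s)\rangle\le\ell(\varphi(s)). \tag{3.2}$$

For triples $p=(a,v,c)$ and $p'=(a',v',c')$ in $H\times H\times\mathbb R$, put

$$[p,p']=c+c'-\langle a,v'\rangle-\langle a',v\rangle .$$

This bracket is symmetric, continuous, and affine in each argument. A set of triples is *compatible* if $[p,p']\ge0$ for any two of its members, possibly equal. Writing $j(x,w)=(x,w,\langle x,w\rangle)$, we have

$$[p,p]=2(c-\langle a,v\rangle),\qquad [j(x,w),p]=c-\langle a,v\rangle+\langle x-a,w-v\rangle . \tag{3.3}$$

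In particular, an operator $A$ is monotone exactly when $j(A)$ is compatible.

With an arc $\varphi$ and times $s<t$ we associate the triple

$$p(\varphi;s,t)=\Big(\frac1{t-s}\int_s^t\varphi(r)\,dr,\ \frac{\varphi(s)-\varphi(t)}{t-s},\ \frac{\|\varphi(s)\|^2-\|\varphi(t)\|^2}{2(t-s)}\Big).$$

Let $\mathcal P$ be the set of these triples for $\varphi\in\mathcal U$. If $p(\varphi;s,t)=(a,v,c)$, the left side of (3.1) equals $\langle v,x\rangle-c$. Writing $\ell=b-\langle w,\cdot\rangle$, we obtain

$$x\in E\iff \exists\,(w,b)\in H\times\mathbb R:\quad [(x,w,b),p]\ge0\quad\forall p\in\mathcal P. \tag{3.4}$$

Thus $E$ is the projection of a convex set, and is therefore convex.

**Construction 1.** Let $D\supset K$ be closed and convex.

*Step 1.* Let $\mathcal Q$ be the set of triples $q=(x,w,b)$ such that
$$x\in D,\qquad 2b\ge\|x\|^2+\|w\|^2,\qquad [q,p]\ge0\quad\forall p\in\mathcal P.$$

*Step 2.* Choose a set $\Sigma\supset\mathcal P\cup\mathcal Q$ which is maximal among the compatible subsets of $D\times H\times\mathbb R$.

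*Step 3.* Set $A=\{(x,w):j(x,w)\in\Sigma\}$.

We show next that $A$ generates the required semigroup whenever one exists. The triples in $\mathcal P$ prescribe its orbits, and those in $\mathcal Q$ prescribe its domain.

## 4. Extension results

We need two lemmas.

**Lemma 3.** *Two arcs $\varphi,\psi$ satisfy (1.3) if and only if $[p(\varphi;s,t),p(\psi;\sigma,\tau)]\ge0$ for all $s<t$ and $\sigma<\tau$ in their respective intervals.*

*Proof.* Let $k(r,\rho)=\frac12\|\varphi(r)-\psi(\rho)\|^2$. Take a rectangle $R=[s,t]\times[\sigma,\tau]$ in the interior of the domain of $k$, and put $G(h)=\iint_{R+(h,h)}k$. Since $k$ is continuous, $G$ is continuously differentiable. Expanding the squares gives

$$
\begin{aligned}
-G'(0)&=\int_\sigma^\tau\big(k(s,\rho)-k(t,\rho)\big)\,d\rho+\int_s^t\big(k(r,\sigma)-k(r,\tau)\big)\,dr\\
&=(t-s)(\tau-\sigma)\,[p(\varphi;s,t),p(\psi;\sigma,\tau)].
\end{aligned}
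$$

If (1.3) holds, then $G$ is nonincreasing, so the bracket is nonnegative. Conversely, if all brackets are nonnegative, the same identity for the translates of $R$ shows that $G$ is nonincreasing. Dividing by the area and shrinking $R$ to a point gives (1.3) at interior times. In both directions, endpoints follow by continuity. ∎

**Lemma 4.** *Let $A$ be maximal monotone.*

(i) *If $p=(a,v,c)$ satisfies $[j(x,w),p]\ge0$ for all $(x,w)\in A$, then $a\in\overline{\operatorname{dom}A}$.*

(ii) *If every $p\in\mathcal P$ has this property, then $S_A$ realizes $\mathcal U$.*

*Proof.* (i) By Lemma 1, for each $\lambda>0$ there is $x_\lambda$ with $(a-x_\lambda)/\lambda\in Ax_\lambda$. From (3.3),
$$\|x_\lambda-a\|^2\le\lambda\big(c-\langle a,v\rangle+\|v\|\,\|x_\lambda-a\|\big).$$
Hence $x_\lambda\to a$ as $\lambda\to0$.

(ii) Every point of an arc is a limit of its means, so the arcs lie in $\overline{\operatorname{dom}A}$ by (i). Let $y\in\operatorname{dom}A$ and $\psi=S_A(\cdot)y$. By Lemma 2, $(\psi(r),-\psi'(r))\in A$ almost everywhere, and
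$$p(\psi;\sigma,\tau)=\frac1{\tau-\sigma}\int_\sigma^\tau j(\psi(r),-\psi'(r))\,dr .$$
Therefore $[p(\psi;\sigma,\tau),p]\ge0$ for all $p\in\mathcal P$. Lemma 3 yields
$$\|\varphi(s+h)-S_A(h)y\|\le\|\varphi(s)-y\|\qquad(\varphi\in\mathcal U).$$
Letting $y\to\varphi(s)$ gives $S_A(h)\varphi(s)=\varphi(s+h)$. ∎

**Theorem 1.** *Let $\mathcal U$ be a nonexpansive family of arcs in a real Hilbert space.*

(a) *For a closed convex set $D\supset K$, there is a nonexpansive semigroup on $D$ realizing $\mathcal U$ if and only if $E\cap D$ is dense in $D$.*

(b) *Such a semigroup exists for $D=K$ and for $D=\widehat K$. The domain of any nonexpansive semigroup realizing $\mathcal U$, convex or not, is contained in $\widehat K$.*

*Proof.* We proceed in five steps.

**Step 1.** *The condition in (a) is necessary, and every domain lies in $\widehat K$.*

Suppose that $S$ realizes $\mathcal U$ on a set $X$, and let $x\in X$. The orbit $\psi=S(\cdot)x$ satisfies (1.3) with each $\varphi\in\mathcal U$. By Lemma 3 and (3.4), the first component of $p(\psi;0,\tau)$ is admissible, that is,
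$$\frac1\tau\int_0^\tau S(r)x\,dr\in E\qquad\forall\tau>0 .$$
These means tend to $x$ as $\tau\to0$, so $X\subset\widehat K$. If $X=D$ is closed and convex, they also lie in $D$, so $E\cap D$ is dense in $D$.

**Step 2.** *Construction 1 is well defined.*

The set $\mathcal P$ lies in $K\times H\times\mathbb R$ and is compatible by Lemma 3. For $q=(x,w,b)$ and $q'=(x',w',b')$ in $\mathcal Q$,
$$[q,q']\ge\tfrac12\|x-w'\|^2+\tfrac12\|x'-w\|^2\ge0 .$$
Hence $\mathcal P\cup\mathcal Q$ is compatible, and Zorn's lemma provides $\Sigma$. The closed convex hull of a compatible set is compatible, so $\Sigma$ is closed and convex. By maximality, for $q\in D\times H\times\mathbb R$,

$$[q,q]\ge0\ \text{ and }\ [q,p]\ge0\ \ \forall p\in\Sigma\quad\Longrightarrow\quad q\in\Sigma. \tag{4.1}$$

**Step 3.** *The operator $A$ is maximal monotone.*

It is monotone by (3.3). Fix $z\in H$ and consider the continuous convex function
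$$\Psi(a,v,c)=c+\tfrac12\|a-z\|^2+\tfrac12\|v-z\|^2 .$$
On $\Sigma$, compatibility with one fixed member bounds $c$ below by a continuous affine function of $(a,v)$. Thus the sublevel sets of $\Psi$ in $\Sigma$ are bounded, and $\Psi$ attains its minimum on $\Sigma$ at some $p=(a,v,c)$.

Put $x=z-v$ and $w=z-a$. The optimality condition is
$$c'-c-\langle w,a'-a\rangle-\langle x,v'-v\rangle\ge0\qquad\forall p'=(a',v',c')\in\Sigma .$$
Together with (3.3) and $[p,p]\ge0$, it gives

$$[j(x,w),p']\ \ge\ [j(x,w),p]\ \ge\ \|z-a-v\|^2\qquad\forall p'\in\Sigma. \tag{4.2}$$

We check that $x\in D$. Let $\bar x=P_Dx$, $n=x-\bar x$ and $q=(a,\,v+n,\,c+\langle n,\bar x\rangle)$. By (2.1), for every $p'\in\Sigma$,
$$[q,p']=[p,p']+\langle n,\bar x-a'\rangle\ge0,\qquad [q,q]=[p,p]+2\langle n,\bar x-a\rangle\ge0 .$$
So $q\in\Sigma$ by (4.1). The first inequality in (4.2) now gives
$$0\le[j(x,w),q]-[j(x,w),p]=-\|n\|^2,$$
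whence $x\in D$.

It follows from (4.1) and (4.2) that $j(x,w)\in\Sigma$. Taking $p'=j(x,w)$ in (4.2), we get $a+v=z$. Thus $x+w=z$ with $(x,w)\in A$, and Lemma 1 applies.

**Step 4.** *The condition in (a) is sufficient.*

The number $b$ in (3.4) may be increased at will. Hence every point of $E\cap D$ is the first component of a member of $\mathcal Q$. Since $\Sigma$ is compatible, Lemma 4(i) gives
$$E\cap D\subset\overline{\operatorname{dom}A}\subset D.$$
If $E\cap D$ is dense in $D$, the domain of $S_A$ is therefore $D$. By Lemma 4(ii), $S_A$ realizes $\mathcal U$.

**Step 5.** *The sets $K$ and $\widehat K$ satisfy the condition.*

Since $\mathcal P$ is compatible, (3.4) shows that all means of the arcs lie in $E\cap K$. The closure of this convex set contains the arcs, and hence equals $K$. In particular, $\widehat K$ is a closed convex set containing $K$, and $E$ is dense in it by definition. ∎

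We call $\widehat K$ the *largest domain* of $\mathcal U$. The next three theorems describe what it can be.

**Theorem 2.** *Suppose that $\dim H<\infty$ and that $K$ is bounded. Then $\widehat K$ is the intersection of a possibly empty family of supporting half-spaces of $K$. Moreover, $\widehat K=H$ if and only if the arcs have a common Lipschitz constant.*

*Proof.* After a translation, $0$ lies in the relative interior of $K$. The left side of (3.1) equals $\langle v,x-m\rangle$, where
$$v=\frac{\varphi(s)-\varphi(t)}{t-s}\in\operatorname{span}K,\qquad m=\frac{\varphi(s)+\varphi(t)}2\in K .$$
Thus $x\in E$ exactly when $\langle v,x-m\rangle$ is bounded above over all such pairs $(v,m)$. Let $\mathcal N$ be the set of limits $(n,m)$ of $(v_k/\|v_k\|,m_k)$ along sequences of pairs with $\|v_k\|\to\infty$. Put
$$G=\{x:\langle n,x-m\rangle\le0\ \ \forall(n,m)\in\mathcal N\}.$$
Dividing by $\|v_k\|$ shows that $E\subset G$, so $K\subset\widehat K\subset G$. Each of these half-spaces supports $K$, because $m\in K$. Also $\langle n,m\rangle>0$, because $n$ is a unit vector in $\operatorname{span}K$ and $0$ is a relative interior point of $K$.

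Let $x\in G$ and $0<\theta<1$. Then $\langle n,\theta x-m\rangle<0$ for all $(n,m)\in\mathcal N$. If $\theta x\notin E$, there are pairs with $\langle v_k,\theta x-m_k\rangle\to\infty$. Then $\|v_k\|\to\infty$, and compactness gives $(n,m)\in\mathcal N$ with $\langle n,\theta x-m\rangle\ge0$, a contradiction. Letting $\theta\to1$, we conclude that $\widehat K=G$.

Finally, $G=H$ exactly when $\mathcal N$ is empty, that is, when the difference quotients $v$ are bounded. ∎

**Theorem 3.** *Let $C$ be a closed convex set containing $0$, and let $L$ be the closure of $\bigcup_{\lambda>0}\lambda C$. There is a nonexpansive semigroup on $C$ with $\widehat C\cap L=C$.*

*Proof.* Let $\gamma:H\to[0,\infty]$ be the gauge of $C$. It is sublinear and lower semicontinuous, $C=\{\gamma\le1\}$, and $\overline{\operatorname{dom}\gamma}=L$. Define $g=-\log(1-\gamma)$ on $\{\gamma<1\}$ and $g=+\infty$ elsewhere. This function is convex and lower semicontinuous, with $\overline{\operatorname{dom}g}=C$. We take $T=S_{\partial g}$.

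Let $\gamma(y)<1$ and $z\in\operatorname{dom}\gamma$. By convexity, the number $(\gamma(z)-\gamma(y))/(1-\gamma(y))$ lies between the directional derivative $g'(y;z-y)$ and $g(z)-g(y)$. Consequently,
$$\partial g(y)=\frac{\partial\gamma(y)}{1-\gamma(y)} .$$
For $y\in\operatorname{dom}\partial\gamma$, put $n(y)=(\partial\gamma)^0y$. By homogeneity, $\langle n(y),y\rangle=\gamma(y)$ and $n(ry)=n(y)$ for $r>0$.

Let $x\in E$, and let $y\in\operatorname{dom}\partial\gamma$ with $\gamma(y)=1$. Applying (3.2) to the orbit of $ry$, we find
$$\langle n(y),x\rangle-r\le(1-r)\,\ell(ry)\qquad(0<r<1).$$
Let $r\to1$, use homogeneity, and pass to the closure of $E$. This gives

$$\langle n(y),x\rangle\le1\quad\text{for all } x\in\widehat C \text{ and all } y\in\operatorname{dom}\partial\gamma \text{ with }\gamma(y)>0. \tag{4.3}$$

Suppose that $x\in\widehat C\cap L$ and $\gamma(x)>1$. Consider $y(t)=S_{\partial\gamma}(t)x$, which is locally Lipschitz for $t>0$ by Lemma 2. By lower semicontinuity, $\gamma(y(t))>1$ for small $t$. For almost every such $t$, (4.3) yields
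$$\frac{d}{dt}\,\frac12\|y(t)-x\|^2=\langle n(y(t)),x-y(t)\rangle\le1-\gamma(y(t))<0 .$$
This is impossible, since $y(t)\to x$ as $t\to0$. Hence $\widehat C\cap L\subset C$. The opposite inclusion follows from Theorem 1(b). ∎

**Theorem 4.** *Let $C$ be the closed unit ball of a separable Hilbert space $H$, and let $D\supset C$ be closed and convex.*

(a) *If $\dim H<\infty$, then $D=\widehat C$ for some nonexpansive semigroup on $C$ if and only if $D$ is an intersection of supporting half-spaces of $C$.*

(b) *If $\dim H=\infty$, there is always a nonexpansive semigroup on $C$ with $\widehat C=D$.*

*Proof.* Necessity in (a) follows from Theorem 2. If $D=H$, the identity semigroup suffices. In the remaining cases we first choose unit vectors $\xi_k$, $k\ge1$, with two properties:

- (A) for each $x$ in a dense subset of $D$, we have $\langle\xi_k,x\rangle\le1$ for all large $k$;
- (B) $\limsup_k\langle\xi_k,x\rangle>1$ for every $x\notin D$.

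In case (a), $D=\{x:\langle n,x\rangle\le1\ \forall n\in N\}$ for a set $N$ of unit vectors. Take any sequence in $N$ all of whose tails are dense in $N$.

In case (b), the same representation holds with $N$ equal to the polar of $D$, and $N\subset C$. Let $(n_k)$ be a sequence in $N$ with all tails dense, and let $(d_k)$ be dense in $D$. Choose an orthonormal sequence $(e_k)$ with $e_k\perp n_k,d_1,\dots,d_k$, and put
$$\xi_k=n_k+\sqrt{1-\|n_k\|^2}\,e_k .$$
Then (A) holds at each $d_i$, and (B) holds because $e_k\rightharpoonup0$.

Now let $\beta_k=1-2^{-k}/k!$ and
$$g(x)=\sum_{k\ge1}k!\,\max\{\langle\xi_k,x\rangle-\beta_k,\,0\}.$$
This function is convex, lower semicontinuous and minimal at $0$. By (A), it is finite on a dense subset of $D$. Thus $S_{\partial g}$ is defined on a set containing $D$. It fixes $0$, and so it leaves $C$ invariant. Let $T$ be its restriction to $C$. Theorem 1(b) gives $D\subset\widehat C$.

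For the converse, take $y_k=t_k\xi_k$ with $\beta_k<t_k<\beta_{k+1}$. Near $y_k$, the terms of index greater than $k$ vanish and the $k$-th term is affine. Hence $y_k\in\operatorname{dom}\partial g$, and
$$\|(\partial g)^0y_k-k!\,\xi_k\|\le\sum_{i<k}i!=o(k!).$$
If $x\in E$, then $\langle(\partial g)^0y_k,x-y_k\rangle$ is bounded above by (3.2). Dividing by $k!$ gives $\limsup_k\langle\xi_k,x\rangle\le1$, so $x\in D$ by (B). Thus $\widehat C=D$. ∎

## 5. Special cases and illustrative examples

For the complete orbits of a semigroup on an arbitrary set, the case $D=K$ of Theorem 1 recovers Kōmura's extension theorem [9]. For a single arc it gives a continuation theorem.

**Corollary 1.** *Let $\varphi:[0,1]\to H$ be continuous and satisfy (1.3) with $\psi=\varphi$. Then $\varphi$ is the initial part of an orbit of a nonexpansive semigroup on the closed convex hull of $\varphi([0,1])$.*

We next return to the method (1.2).

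**Corollary 2.** *A nonexpansive semigroup $T$ on a closed convex set $C$ extends to $H$ if and only if, for each $x$ in a dense subset of $H$, there is a continuous affine function $\ell$ with*
$$\|T(s)y-x\|^2\le\|y-x\|^2+2s\,\ell\Big(\frac1s\int_0^sT(r)y\,dr\Big)\qquad\forall y\in C,\ s>0 .$$
*If this holds and $\mathcal F\ne\emptyset$, the extension can be chosen with common fixed point set $\mathcal F$. With that extension, (1.2) is well defined and converges strongly to $P_{\mathcal F}x_0$.*

*Proof.* The first assertion is Theorem 1(a). Take $A$ from Construction 1 with $D=H$, and put $B=A+I-P_C$. By Lemma 1, $B$ is maximal monotone, and it has the same domain as $A$. Let $(x,w)\in A$, $n=x-P_Cx$ and $p=(a,v,c)\in\mathcal P$. By (3.3) and (2.1),

$$[j(x,w+n),p]=[j(x,w),p]+\langle n,x-a\rangle\ge\|n\|^2. \tag{5.1}$$

So $S_B$ extends $T$, by Lemma 4. Suppose that $w+n=0$. For $y\in\mathcal F$ we have $p=(y,0,0)\in\mathcal P$, and with this $p$ the left side of (5.1) vanishes. Hence $n=0$. Thus all zeros of $B$ lie in $C$, and the common fixed point set of $S_B$ is $\mathcal F$. For a semigroup on all of $H$ with a common fixed point, the strong convergence of (1.2) to the nearest such point is the theorem of Nakajo and Takahashi [12]. ∎

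**Corollary 3.** *Let $C\subset H$ be nonempty, closed and convex.*

(a) *Every nonexpansive semigroup on $C$ extends to $H$ if and only if $C$ is an affine subspace.*

(b) *If $H$ is separable, then $C$ carries a nonexpansive semigroup with no extension to any larger set if and only if $C$ lies in no closed hyperplane.*

*Proof.* Every semigroup on $C$ extends to $C+(C-C)^\perp$ by the formula $S(s)(y+z)=T(s)y+z$. This proves sufficiency in (a) and necessity in (b).

If $C$ is not affine, some ray from one point of $C$ through another leaves $C$. Taking the first point as the origin, we have $L\ne C$ in Theorem 3, and so $\widehat C\ne H$.

For (b), let $(y_k)$ be dense in $C$. Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|y_k\|<\infty$, and move the origin to $\sum\lambda_ky_k\in C$. A continuous linear functional which is nonpositive on $C$ must vanish at every $y_k$, and is therefore zero. Hence $L=H$, and Theorem 3 gives $\widehat C=C$. ∎

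**Example 1.** The iterates of (1.2) can leave even the largest domain. Let $C=\mathbb R\times[0,\infty)$ and, for $\varepsilon>0$, define
$$T(s)(y_1,y_2)=\Big(e^{-s}y_1,\ \sqrt{\varepsilon^2+(y_2^2-\varepsilon^2)e^{-2s/\varepsilon}}\Big).$$
This is a nonexpansive semigroup with $\mathcal F=\{(0,\varepsilon)\}$. The orbit of the origin is vertical, with height asymptotic to $\sqrt{2\varepsilon s}$ as $s\to0$. So (3.1) fails for every $x\notin C$, and $\widehat C=C$.

Take $x_0=(16,2)$ and $\mu_n=1$. Choose $s_0$ and $s_1$ so that $(1-e^{-s})/s$ equals $1/2$ and $11/12$, respectively. As $\varepsilon\to0$,
$$u_0\to(8,0),\qquad x_1\to(12,1),\qquad u_1\to(11,0).$$
The limiting half-planes are $H_1=\{z_1+z_2\le12\}$ and $W_1=\{4z_1+z_2\le49\}$. Their boundaries meet at $z=(37/3,-1/3)$, and
$$x_0-z=\tfrac{17}9(1,1)+\tfrac49(4,1).$$
The normals are independent and both multipliers are positive, so $x_2\to z$. For small $\varepsilon$ we thus have $x_2\notin\widehat C$, and no extension of the semigroup makes $u_2$ meaningful. Hence [15, Corollary 2] needs either a projection onto $C$ or an additional hypothesis, such as that of Corollary 2.

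**Example 2.** A gradient flow can extend beyond the singularity of its potential. Let $T$ be the flow of $y'=-\nabla g(y)$ on $C=\{y\in\mathbb R^2:y_2\ge1\}$, for the convex function $g(y)=y_1^2/y_2$. With $r=y_1/y_2$ we have $\nabla g(y)=(2r,-r^2)$, so $C$ is invariant. For a point $x=(\alpha,\beta)$,
$$\frac d{dt}\,\frac12\|y-x\|^2=2r\alpha-r^2(\beta+y_2).$$
If $\beta>-1$, this is at most $\alpha^2/(1+\beta)$, so $x\in E$. If $\beta<-1$, it grows quadratically along $y=(r,1)$, and (3.2) fails. Therefore
$$\widehat C=\{(\alpha,\beta):\beta\ge-1\}.$$
In particular, boundedness cannot be dropped from Theorem 2.

No convex gradient flow reaches this far. If $S_{\partial f}$ extends $T$, then $\nabla g(y)\in\partial f(y)$ on the interior of $C$, so $f-g$ is a constant $\kappa$ there. The subgradient inequality gives $f(\alpha,\beta)\ge\kappa+2r\alpha-r^2\beta$ for all $r\in\mathbb R$. Hence $f=+\infty$ for $\beta<0$.

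**Example 3.** The density condition in Theorem 1(a) cannot be replaced by $D\subset\widehat K$. In $H=\ell^2$, let
$$T(s)y=(e^{-ks}y_k)_{k\ge1},\qquad C=\Big\{y:\sum_k ky_k^2\le1\Big\}.$$
The same formula defines an extension to $H$. If $x\in E$, then (3.2) bounds $\sum ky_kx_k$ over all finitely supported $y\in C$, so $\sum kx_k^2<\infty$. Let $d=(1/k)_{k\ge1}$ and let $D$ be the convex hull of $C\cup\{d\}$, which is closed. Since $\sum kd_k^2=\infty$, we have $E\cap D\subset C$. Thus $T$ extends to $H$, but not to the intermediate set $D$.

## Conclusion

A nonexpansive family of continuous arcs in a Hilbert space is realized by a semigroup on a closed convex set containing it exactly when the points satisfying (3.1) are dense in that set. This settles both continuation in time and extension in space, and it identifies the largest domain. For the hybrid method (1.2), it decides when the semigroup can be defined on the whole space. We have not determined whether separability can be removed from Corollary 3(b) and Theorem 4(b).
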